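# A Short Proof of the Performance Guarantee for Reference Tracking With Power Directionality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valves and other passive actuators cannot supply energy, which makes feedback design nonlinear even for a linear plant. For discrete-time linear plants driven by i.i.d. disturbances of finite covariance, Shell, Moalemi, Kerkez and Scruggs expressed the stationary mean-square tracking error of a causal feedback law as that of a static law plus the mean of an explicit correction. We give a short, self-contained proof of this identity. It consists of one deterministic identity and one split into mean and variance, and it needs no formula for the static covariance or the static cost. Like the original, it treats stationary responses with finite second moments. An appendix removes the moment condition on the nonlinear loop whenever the mean of the correction is defined. The same two steps also give a finite-horizon bound for the performance-guaranteed controller, from any square-integrable initial state.

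## I. Introduction

A stormwater network can make better use of its storage if its valves are operated under feedback [1]. A valve, however, can only pass water toward the lower head. Restrictions of this kind are called power directionality constraints (PDCs), and they are also familiar from semiactive suspensions [2]. They turn the regulation of a linear plant into a nonlinear problem.

The objective considered here is the stationary mean-square distance of an output $y_k$ from a set point $y^\star$,

$$
J=\mathcal E\{\|y_k-y^\star\|_2^2\}. \tag{1}
$$

Performance-guaranteed control (PGC) [3]–[5] starts from a feasible linear controller and builds a nonlinear one that does at least as well. Shell, Moalemi, Kerkez and Scruggs [6] carried PGC over from disturbance rejection to (1). Their main theorem is an identity $J=\bar J+\mathcal E\{\phi\}$, in which $\bar J$ is the cost of a static gain and $\phi$ is an explicit function of the current state and gain.

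The proof in [6] substitutes the dynamics into the squared error and averages the resulting ten terms. It then invokes a trace formula for $\bar J$, and substitutes the dynamics a second time to handle a remaining linear term. A second route is available from average-cost policy iteration [7]–[9]. There one solves the Poisson equation of the baseline controller, applies the performance-difference formula, and evaluates the resulting advantage function. Wang, Cao and Qiu [10] relate that formula to completion of squares. For linear tracking problems the relevant value functions are known to be quadratic plus linear [11]–[13].

We borrow this quadratic-plus-linear function $V$, together with the classical fact, also used in [6], that its mean does not change in stationarity. Our contribution is a shorter route from these ingredients to the theorem. We use $V$ first in an identity that involves neither the noise nor the controller. A single average over the noise then produces $\phi$, half of it from the mean of the next state and half from its variance. The constant left over is the same for every controller, so it must be $\bar J$.

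Section II fixes the model. Section III proves the theorem and draws a finite-horizon consequence. Section IV works out a single basin, and Section V concludes. The Appendix treats stationary responses without second moments. No proof relies on a cited result.

## II. System Modeling

### A. General Assumptions

The model and notation are those of [6]. The plant is

$$
\begin{aligned}
x_{k+1}&=Ax_k+B_uu_k+B_ww_k,\\
v_k&=C_vx_k+D_uu_k+D_ww_k,\\
y_k&=C_yx_k,
\end{aligned} \tag{2}
$$

where the $w_k$ are i.i.d. with mean $\mu_w$ and covariance $S_w$, and the map $u\mapsto v$ is passive. The PDC requires $u_k=-\tilde Z_kv_k$ for a diagonal $\tilde Z_k$ with entries in $[0,1]$. In terms of $Z_k=[I+\tilde Z_kD_u]^{-1}\tilde Z_k$, the input is

$$
u_k=-Z_k(C_vx_k+D_ww_k). \tag{3}
$$

A gain $Z$ is called *feasible* if

$$
Z^T\left[I+\tfrac12(D_u+D_u^T)\right]Z-\tfrac12(Z+Z^T)\preceq0. \tag{4}
$$

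Under a *causal* law, $w_k$ is independent of $(x_k,Z_k)$. We write $\mathcal E_k$ for the average over $w_k$ with $(x_k,Z_k)$ held fixed, which is therefore a conditional expectation.

*In stationarity* means that the distribution of $(x_k,Z_k)$ does not depend on $k$ and that $x_k$ has finite second moments. The moment condition is implicit in [6], whose proof cancels the means of a quadratic form at times $k$ and $k+1$. The Appendix shows how to dispense with it.

### B. Application to Watersheds

In a watershed, $u_k$ lists the valve flows, $v_k$ the head differences averaged over a sampling interval, $w_k$ the rainfall, and $y_k$ the basin depths. Rainfall is nonnegative, so we assume neither that $w_k$ is Gaussian nor that it has zero mean.

## III. Control Synthesis

### A. Static Feedback

Fix a feasible gain $\bar Z$, for instance the best static one, and put

$$
\bar A\triangleq A-B_u\bar ZC_v,\qquad M\triangleq B_w-B_u\bar ZD_w.
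$$

As in [6], we presume that $I-\bar A$ is invertible and that the loop $Z_k\equiv\bar Z$ has a stationary response. Both hold when $\bar A$ is Schur stable. Let $\bar J$ be the cost (1) of this response. Its mean state $\bar\mu_x$ and mean tracking error $e$ satisfy

$$
\bar\mu_x=\bar A\bar\mu_x+M\mu_w,\qquad e\triangleq C_y\bar\mu_x-y^\star. \tag{5}
$$

### B. Performance-Guaranteed Control

**Theorem 1** (Shell et al. [6, Theorem 1])**.** *Let $P=P^T\succeq0$ and $L$ solve*

$$
P-\bar A^TP\bar A=C_y^TC_y,\qquad L-\bar A^TL=C_y^Te. \tag{6}
$$

*Define the matrices*

$$
F\triangleq B_u^TP\bar A,\quad R\triangleq B_u^TPB_u,\quad G\triangleq B_u^TPMS_wD_w^T,\quad W\triangleq D_wS_wD_w^T,
$$

*and the signals*

$$
m_k\triangleq x_k-\bar\mu_x,\quad r_k\triangleq Fm_k+B_u^TL,\quad q_k\triangleq C_vx_k+D_w\mu_w,\quad \Delta Z_k\triangleq Z_k-\bar Z.
$$

*Then every causal feasible law $\mathcal K$ satisfies, in stationarity,*

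$$
J=\bar J+\mathcal E\{\phi(x_k,Z_k)\}, \tag{7}
$$

*where*

$$
\phi(x_k,Z_k)=\underbrace{q_k^T\Delta Z_k^TR\,\Delta Z_kq_k-2r_k^T\Delta Z_kq_k}_{\phi_1}
+\underbrace{\operatorname{tr}\left(W\Delta Z_k^TR\,\Delta Z_k-2G^T\Delta Z_k\right)}_{\phi_2}.
$$

The second equation in (6) is the definition $L=[\bar A-I]^{-T}C_y^T[y^\star-C_y\bar\mu_x]$ of [6], multiplied out.

*Proof.* Let $V(m)\triangleq m^TPm+2L^Tm$. By (6), $V(m)-V(\bar Am)=\|C_ym\|_2^2+2e^TC_ym$. Since $y_k-y^\star=C_ym_k+e$,

$$
\|y_k-y^\star\|_2^2=\|e\|_2^2+V(m_k)-V(\bar Am_k). \tag{8}
$$

By (2), (3) and (5), $m_{k+1}=a_k+M_k(w_k-\mu_w)$, where

$$
a_k\triangleq\bar Am_k-B_u\Delta Z_kq_k,\qquad M_k\triangleq M-B_u\Delta Z_kD_w.
$$

The mean of a quadratic is its value at the mean plus a variance term, so

$$
\begin{aligned}
\mathcal E_k\{V(m_{k+1})\}&=V(a_k)+\operatorname{tr}(PM_kS_wM_k^T)\\
&=\big[V(\bar Am_k)+\phi_1\big]+\big[\operatorname{tr}(PMS_wM^T)+\phi_2\big].
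\end{aligned} \tag{9}
$$

Each bracket is the expansion of one square. The cross terms are read off from $B_u^T(P\bar Am_k+L)=r_k$ and $D_wS_wM^TPB_u=G^T$.

In stationarity, $V(m_k)$ and $V(m_{k+1})$ have the same finite mean. Taking expectations in (8) and (9) therefore gives

$$
J=\|e\|_2^2+\operatorname{tr}(PMS_wM^T)+\mathcal E\{\phi\}.
$$

The first two terms do not depend on $\mathcal K$. For the law $Z_k\equiv\bar Z$ we have $\phi=0$, so their sum is $\bar J$. ∎

The PGC law of [6] chooses

$$
Z_k\in\operatorname*{arg\,min}_{Z\ \text{feasible}}\ \phi(x_k,Z). \tag{10}
$$

Because $\bar Z$ is feasible and $\phi(x_k,\bar Z)=0$, this law has $\phi\le0$ at every step. Theorem 1 then gives $J\le\bar J$.

**Remark 1.** The proof uses neither passivity nor (4). It substitutes the dynamics once and averages over the noise once. The static covariance and its Lyapunov equation never appear. The trace formula for $\bar J$, which is an input to the proof in [6], is here a by-product.

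**Remark 2.** Equations (8) and (9) hold whether or not the loop under $\mathcal K$ is stationary. With the value of $\bar J$ just found, they combine to give

$$
\|y_k-y^\star\|_2^2=\bar J+\phi(x_k,Z_k)+V(m_k)-\mathcal E_k\{V(m_{k+1})\}. \tag{11}
$$

At $Z_k=\bar Z$, this is the Poisson equation of the static loop. Thus (10) is one step of policy improvement in the sense of [7], [9].

The following consequence is not needed for Theorem 1. It interprets (10) as a constrained minimum-variance controller, in the sense of Åström [14], and it provides a guarantee that does not require the nonlinear loop to be stationary. Write $\|x\|_P^2=x^TPx$.

**Corollary 1.** *The equation $Pc=L$ has a solution $c$. Put $\hat x\triangleq\bar\mu_x-c$.*

*(a) The law (10) minimizes $\mathcal E_k\{\|x_{k+1}-\hat x\|_P^2\}$ over feasible gains.*

*(b) Let a causal feasible law have $\phi\le0$ at every step, and let $x_0$ have finite second moments. Then, for every $N\ge1$,*

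$$
\frac1N\sum_{k=0}^{N-1}\mathcal E\{\|y_k-y^\star\|_2^2\}\le\bar J+\frac1N\,\mathcal E\{\|x_0-\hat x\|_P^2\}.
$$

*Proof.* If $Pm=0$, then (6) gives $\|\bar Am\|_P^2+\|C_ym\|_2^2=0$, so $P\bar Am=0$ and $C_ym=0$. The invertible map $I-\bar A$ therefore sends $\ker P$ onto itself. On $\ker P$ we also have $L^T(I-\bar A)m=e^TC_ym=0$. Hence $L\perp\ker P$, and $c$ exists. It follows that

$$
V(m_k)=\|x_k-\hat x\|_P^2-c^TPc. \tag{12}
$$

Part (a) now follows from (9).

For (b), passivity gives $D_u+D_u^T\succeq0$. Then (4) yields $\|Zv\|_2^2\le v^TZv$ for all $v$, so feasible gains have norm at most $1$. By induction, every $x_k$ has finite second moments. Take expectations in (11), sum over $k$, use (12), and discard the nonpositive term $-\mathcal E\{\|x_N-\hat x\|_P^2\}$. ∎

## IV. Application to Watershed Control

Consider one basin that drains through a valve to an outfall at zero head. In normalized units,

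$$
x_{k+1}=x_k+u_k+w_k,\qquad v_k=\tfrac12(x_k+x_{k+1}),\qquad y_k=x_k,
$$

with $S_w>0$. Here $C_v=1$ and $D_u=D_w=\tfrac12$, so the feasible gains form the interval $[0,\tfrac23]$. For a static gain $\bar Z=z\in(0,\tfrac23]$,

$$
\bar\mu_x=\frac{2-z}{2z}\,\mu_w,\qquad P=\frac1{z(2-z)},\qquad L=\frac ez,\qquad \bar J=e^2+\frac{2-z}{4z}\,S_w.
$$

The point in Corollary 1 is $\hat x=y^\star-(1-z)e$. If the static controller holds the basin too high on average, PGC aims below the set point, and conversely.

With $q_k=x_k+\mu_w/2$, Corollary 1(a) says that PGC minimizes

$$
(x_k+\mu_w-Zq_k-\hat x)^2+(1-Z/2)^2S_w.
$$

Its gain is therefore the projection onto $[0,\tfrac23]$ of

$$
\frac{q_k(x_k+\mu_w-\hat x)+S_w/2}{q_k^2+S_w/4}.
$$

From any fixed initial depth $x_0$, the mean-square error of this model, averaged over $N$ steps, is at most $\bar J+P(x_0-\hat x)^2/N$.

## V. Conclusion

The tracking identity of [6] follows from the deterministic identity (8) and the mean-variance split (9). The two parts of its correction term are the effects of a change of gain on the mean and on the variance of the next state. The same equations show that PGC steers toward a shifted set point, and they bound its average error over every finite horizon.

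## Appendix: Stationarity Without Second Moments

The following proposition covers the weaker reading of stationarity in which no moments are assumed. Truncation is a standard tool for such questions; see [15] for drift bounds on stationary expectations.

**Proposition 1.** *In Theorem 1, assume of the loop under $\mathcal K$ only that it is causal and feasible, and that the distribution of $(x_k,Z_k)$ does not depend on $k$. Then (7) holds whenever $\mathcal E\{\phi\}$ is defined in $[-\infty,\infty]$, with both sides possibly equal to $+\infty$.*

*Proof.* With $c$ as in Corollary 1, put

$$
\xi_k=P^{1/2}(m_k+c),\qquad \alpha=P^{1/2}(a_k+c),\qquad \eta=P^{1/2}M_k(w_k-\mu_w).
$$

Then $\xi_{k+1}=\alpha+\eta$ and $\mathcal E_k\{\eta\}=0$. Since feasible gains are bounded, so is $\sigma\triangleq\mathcal E_k\{\|\eta\|_2^2\}$. Setting $\delta\triangleq\|\xi_k\|_2^2-\|\alpha\|_2^2$, we can write (11) as

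$$
\|y_k-y^\star\|_2^2=\bar J+\phi+\delta-\sigma. \tag{13}
$$

If $J=\mathcal E\{\phi\}=+\infty$, there is nothing to prove. Otherwise, either the positive part $\phi^+$ is integrable, or $J<\infty$ and the negative part $\phi^-$ is integrable. By (13), $\delta^-$ is integrable in the first case and $\delta^+$ in the second. It suffices to show that $\delta$ is then integrable with mean $\mathcal E\{\sigma\}$.

For $\varepsilon>0$, let $f_\varepsilon(\xi)=(1-\exp(-\varepsilon\|\xi\|_2^2))/\varepsilon$. This function and its gradient are bounded. Its Hessian, $2\exp(-\varepsilon\|\xi\|_2^2)(I-2\varepsilon\xi\xi^T)$, has norm at most $2$. The Taylor remainder

$$
\rho_\varepsilon=f_\varepsilon(\alpha+\eta)-f_\varepsilon(\alpha)-\nabla f_\varepsilon(\alpha)^T\eta
$$

thus satisfies $|\rho_\varepsilon|\le\|\eta\|_2^2$, and it tends to $\|\eta\|_2^2$ as $\varepsilon\downarrow0$. Put $\delta_\varepsilon=f_\varepsilon(\xi_k)-f_\varepsilon(\alpha)$. Since $\xi_k$ and $\xi_{k+1}$ have the same distribution and $\mathcal E_k\{\eta\}=0$, dominated convergence gives

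$$
\mathcal E\{\delta_\varepsilon\}=\mathcal E\{\rho_\varepsilon\}\longrightarrow\mathcal E\{\sigma\}.
$$

On the other hand, $\delta_\varepsilon$ is the integral of $\exp(-\varepsilon s)$ from $\|\alpha\|_2^2$ to $\|\xi_k\|_2^2$. Hence $\delta_\varepsilon^\pm\uparrow\delta^\pm$ as $\varepsilon\downarrow0$. One of $\delta^\pm$ is integrable, so monotone convergence shows that both are, and that $\mathcal E\{\delta\}=\mathcal E\{\sigma\}$. ∎

## References

[1] B. P. Wong and B. Kerkez, "Real-time control of urban headwater catchments through linear feedback: Performance, analysis, and site selection," *Water Resources Research*, vol. 54, no. 10, pp. 7309–7330, 2018.

[2] D. Hrovat, "Survey of advanced suspension developments and related optimal control applications," *Automatica*, vol. 33, no. 10, pp. 1781–1817, 1997.

[3] J. T. Scruggs, A. A. Taflanidis, and W. D. Iwan, "Nonlinear stochastic controllers for semiactive and regenerative structural control systems, with guaranteed quadratic performance margins," in *Proc. ASME ESDA*, 2006, pp. 487–495.

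[4] C. Ligeikis and J. Scruggs, "Discrete-time, performance-guaranteed control of vibratory systems with power directionality constraints," in *American Control Conference*, 2022, pp. 4248–4255.

[5] C. Ligeikis and J. Scruggs, "An LQG-inspired framework for self-powered feedback control," in *Conference on Decision and Control*, 2022, pp. 4519–4526.

[6] J. Shell, S. Moalemi, B. Kerkez, and J. Scruggs, "Performance-guaranteed reference tracking with power directionality constraints: Application to controlled stochastic watersheds," arXiv:2608.20120, 2026.

[7] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[8] X.-R. Cao and X. Guo, "A unified approach to Markov decision problems and performance sensitivity analysis with discounted and average criteria: Multichain cases," *Automatica*, vol. 40, pp. 1749–1759, 2004.

[9] S. P. Meyn, "The policy iteration algorithm for average reward Markov decision processes with general state space," *IEEE Transactions on Automatic Control*, vol. 42, no. 12, pp. 1663–1680, 1997.

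[10] D.-X. Wang, X.-R. Cao, and L. Qiu, "Completion-of-squares: Revisited and extended." Available: https://eecao.home.ece.ust.hk/paper/WaCaQi11_SCL.pdf

[11] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," arXiv:1906.11378, 2019.

[12] Z. Ren, A. Zhong, and N. Li, "LQR with tracking: A zeroth-order approach and its global convergence," arXiv:2011.01815, 2020.

[13] S. Kang, F. Zhao, and K. You, "Linear convergence of data-enabled policy optimization for linear quadratic tracking," arXiv:2410.05596, 2024.

[14] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[15] P. W. Glynn and A. Zeevi, "Bounding stationary expectations of Markov processes," in *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz*, IMS Collections, vol. 4, 2008, pp. 195–214.
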